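# Pointwise asymptotic normality of bivariate total variation estimates in white noise

Claude

*Autonomous unpublished manuscript*

A smooth function on the unit square, with positive mixed derivative, is observed in Gaussian white noise of level $n^{-1/2}$. Three least squares estimates are studied: the total variation estimate of Mammen and van de Geer, the Hardy–Krause penalized estimate (for functions that also increase along the axes), and the estimate over bivariate distribution functions (for a distribution function). The penalty on the mixed derivative lies between $n^{1/3}(\log n)^5$ and $n^{1/2}$. We prove that at every interior point the error has exact order $n^{-1/3}(\log n)^{1/2}$ and is asymptotically normal with mean zero. The local roughness of the fitted surface estimates the variance. This gives asymptotically exact confidence intervals without undersmoothing or bias correction.

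*Key words and phrases.* Penalized least squares, Hardy–Krause variation, highly adaptive lasso, limit distribution, confidence intervals.

## 1. Introduction

This paper determines the rate and the limit law, at a prescribed point, of bivariate least squares estimates whose mixed derivative is penalized or restricted in sign. The observations follow the model

$$dY(x)=m_0(x)\,dx+\sigma n^{-1/2}\,dW(x),\qquad x\in[0,1]^2, \tag{1.1}$$

where $W$ is a Brownian sheet and $\sigma>0$.

Mammen and van de Geer (1997) studied total variation penalties in one and in two variables. In one variable, their Theorem 12 shows that an oversmoothed estimate agrees locally with a monotone least squares fit. It therefore has rate $n^{-1/3}$ and a nonnormal limit [see Wright (1981)]. For their bivariate estimate they bounded the average squared error (Theorem 11), but did not treat its behavior at a point.

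We show that this behavior differs from the univariate one. Let $m_0$ be smooth with $\partial_1\partial_2m_0>0$. Under the conditions of Section 3, at every interior point $x$,

$$\frac{\hat m(x)-m_0(x)}{\hat s(x)}\to N(0,1)\quad\text{in distribution}.$$

Here $\hat s(x)^2$ is of order $n^{-2/3}\log n$. It is obtained by fitting straight lines to $\hat m$ along two short segments through $x$ and adding the two residual variances. The reason for normality is that rectangles of area $n^{-1/3}$ around $x$ come in about $\log n$ different shapes, whose contributions are nearly independent.

The closest earlier work is Fang, Guntuboyina and Sen (2021). They bound the average squared error of related constrained estimates on planar lattices by $n^{-2/3}\log n$. The Hardy–Krause estimate is also called the highly adaptive lasso [Benkeser and van der Laan (2016)]. Normal limits for higher order and targeted versions have been derived through finite-dimensional working models and undersmoothing [see van der Laan (2023) and Rodriguez, Diaz-Ordaz, Lehmann and van der Laan (2026)]. Univariate limits on flat pieces are given by Ghoshal, Goswami and Chatterjee (2026).

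For bivariate current status data, Groeneboom (2013) discusses the conjecture that the maximum likelihood estimate keeps the local rate $n^{-1/3}$. Our result disproves the corresponding statement for least squares in (1.1).

The proof uses continuous deformations of the axes, and it does not cover lattice or random designs. We do not prove that $n^{2/3}/\log n$ times the variance converges. The confidence intervals do not require this.

## 2. The estimates and their knot points

We write $D=\partial_1\partial_2$. The norm and scalar product of $L_2[0,1]^2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|Z\|_p=(E|Z|^p)^{1/p}$ for a random variable $Z$. All rectangles are parallel to the axes.

Let $\mathcal V$ consist of the functions $m(x)=\nu([0,x])$, where $\nu$ is a finite signed measure on $[0,1)^2$. Point values refer to this right-continuous version. Let $V(m)$ be the total mass of $|\nu|$, let $\mathrm{HK}(m)$ be its mass outside the origin, and let $\mathrm{TV}_2(m)$ be its mass on the open square. Write $m=\bar m+m_1(x_1)+m_2(x_2)+m^\perp$ for the orthogonal decomposition into mean, main effects and interaction.

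Put $F(m)=n\int m^2-2n\int m\,dY$. We consider three estimates $\hat m\in\mathcal V$.

- **A** minimizes $F(m)+\lambda_1[\mathrm{TV}(m_1)+\mathrm{TV}(m_2)]+\lambda\,\mathrm{TV}_2(m)$. This is the estimate of Mammen and van de Geer.
- **B** minimizes $F(m)+\lambda\,\mathrm{HK}(m)$.
- **C** minimizes $F(m)$ subject to $\nu\ge0$ and $V(m)\le1$.

The noise acts on $\mathcal V$ by $\langle\xi,m\rangle=\sigma n^{-1/2}\int W([z,1])\,\nu(dz)$. For each $N\ge2$ there are random variables $U,U'$ such that, for all $g\in\mathcal V$ and each fixed $p$,

$$|\langle\xi,g\rangle|\le U\|g\|+U'V(g),\qquad \|U\|_p\lesssim\Big(\frac{N\log N}{n}\Big)^{1/2},\quad \|U'\|_p\lesssim\frac{\log N}{(nN)^{1/2}}. \tag{2.1}$$

To see this, let $\Gamma$ project onto the products of cosines with frequencies satisfying $(1+k_1)(1+k_2)\le N$. Its rank is $O(N\log N)$. Take $U=\|\Gamma\xi\|$ and $U'=\sup_z|\langle\xi,(1-\Gamma)1_{[z,1]}\rangle|$. The last process has variance $O(\log N/(nN))$ and increment variances $O(|z-z'|/n)$, so the bound of Dudley (1967) applies.

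The three cases have a common form. Put $\bar\lambda=\lambda/(2n)$.

- In case A, let $\Pi m=m^\perp$ and $J(g)=\bar\lambda[\mathrm{TV}_2(m_0+g)-\mathrm{TV}_2(m_0)]$.
- In case B, let $\Pi$ be the identity and use $\mathrm{HK}$ in place of $\mathrm{TV}_2$.
- In case C, let $\Pi$ be the identity, and let $J(g)$ be $0$ if $m_0+g$ is admissible and $\infty$ otherwise.

Then $f=\Pi(\hat m-m_0)$ maximizes $\langle\xi,g\rangle-\|g\|^2/2-J(g)$ over $g=\Pi g\in\mathcal V$. Define

$$r=\Pi\xi-f,\qquad I(R)=\langle r,1_R\rangle,\qquad u(z)=I([z,1]).$$

Let $\hat\mu=D\hat m$ on the open square. Points in the supports of its positive and negative parts are called positive and negative knots.

**PROPOSITION 1.** *Let $m_0\in\mathcal V$. Almost surely the estimates exist and are unique, and the following statements hold.*

(i) *For all $g\in\mathcal V$,*
$$\langle r,g-f\rangle\le J(g)-J(f). \tag{2.2}$$

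(ii) *Adding $h\in L_2$ to $\xi$ changes $f$ by at most $\|h\|$ in norm.*

(iii) *The function $u$ is maximal at every positive knot. In cases A and B it equals $\bar\lambda$ at positive knots and $-\bar\lambda$ at negative knots.*

(iv) *If the lower left and upper right corners of $R$ are positive knots, then $I(R)\ge0$. If the other two corners are positive knots, then $I(R)\le0$.*

**PROOF.** The balls $\{V\le c\}$ are compact in $L_2$, and the penalties are lower semicontinuous. Letting $N\to\infty$ in (2.1) shows that $\xi$ is continuous on these balls and that the criteria are coercive. This gives existence. Strict convexity gives uniqueness, and (2.2) is the first order condition. Adding the inequalities (2.2) for the two data sets gives (ii).

In cases A and B, adding multiples of $1_{[z,1]}$ to $\hat m$ shows that $|u|\le\bar\lambda$. Multiplying $\hat m$ by $1\pm\varepsilon$ shows that $\int u\,d\nu$ equals $\bar\lambda$ times the penalized mass. Since $u$ is continuous, (iii) follows. In case C, use the fact that any part of $\nu$ can be moved to any point.

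For (iv), note that $u(z)+u(z')\ge u(z_1,z_2')+u(z_1',z_2)$ for positive knots $z,z'$. □

## 3. Local asymptotics and confidence intervals

The following conditions are assumed from now on.

**(3.1)** The function $m_0$ belongs to $C^4([0,1]^2)$, and $\rho=Dm_0>0$ on $[0,1]^2$. In case B, also $\partial_1m_0(\cdot,0)>0$ and $\partial_2m_0(0,\cdot)>0$ on $[0,1]$. In case C, $m_0(x)=\int_{[0,x]}\rho$ and $\int\rho\le1$.

**(3.2)** The smoothing parameters are nonrandom, with $n^{1/3}(\log n)^5\le\lambda\le n^{1/2}$ and $\lambda_1\asymp n^{1/3}$.

For estimate A, the case $\rho<0$ follows by a change of sign. We put

$$a=n^{-1/3},\qquad L=\log n,\qquad K_\delta=[\delta,1-\delta]^2,\qquad s_n(x)^2=E\big(\hat m(x)-m_0(x)\big)^2 .$$

Throughout, $n$ is large, and constants may depend on $m_0$, $\sigma$, $\delta$ and the constants in (3.2).

**THEOREM 2.** *Assume (1.1), (3.1) and (3.2), and fix $\delta>0$. For each of the estimates A, B and C, uniformly in $x\in K_\delta$,*

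$$s_n(x)^2\asymp n^{-2/3}\log n,\qquad E\hat m(x)-m_0(x)=o(s_n(x)),$$

*and, with $\Phi$ the standard normal distribution function,*

$$\sup_t\Big|P\Big(\frac{\hat m(x)-m_0(x)}{s_n(x)}\le t\Big)-\Phi(t)\Big|\to0 .$$

Let $e_1,e_2$ be the unit vectors, put $\eta=n^{-1/6}/\log n$, and define

$$\hat s(x)^2=\sum_{j=1}^2\ \min_{c_0,c_1}\ \frac1{2\eta}\int_{-\eta}^{\eta}\big(\hat m(x+te_j)-c_0-c_1t\big)^2\,dt .$$

No estimate of $\sigma$ or of a derivative of $m_0$ enters this formula.

**THEOREM 3.** *Under the same assumptions, $\hat s(x)/s_n(x)\to1$ in probability, uniformly in $x\in K_\delta$. Hence the coverage probability of $\hat m(x)\pm\Phi^{-1}(1-\alpha/2)\,\hat s(x)$ for $m_0(x)$ tends to $1-\alpha$, uniformly in $x\in K_\delta$.*

Four auxiliary results lead to these theorems. The first is a global bound of the kind obtained by Fang, Guntuboyina and Sen (2021). Put $\Lambda=\langle\xi,f\rangle-\|f\|^2/2-J(f)$.

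**PROPOSITION 4.** *We have $\|f\|^2\le2\Lambda$. For every fixed $p$, $\|\Lambda\|_p\lesssim a^2L$ and $\|V(f)\|_p\lesssim1$.*

The next result gives access to a prescribed point. Although $f$ is rough, its distribution changes slowly under translation. The proof adapts the difference quotient method of elliptic regularity theory [Nirenberg (1955)] by deforming the noise together with the estimate.

**PROPOSITION 5.** *For $j=1,2$ and $|t|\le\delta/2$ there is a random function $f'$, with the same distribution as $f$, such that*

$$E\int_{\delta\le x_j\le1-\delta}\big(f'(x)-f(x+te_j)\big)^2\,dx\lesssim t^2a^2L. \tag{3.3}$$

*In particular, the bias $b=Ef$ satisfies*

$$\|b\|^2+\int_{\delta< x_j<1-\delta}(\partial_jb)^2\lesssim a^2L. \tag{3.4}$$

As in one variable, the penalized estimates inherit the monotonicity of $m_0$.

**PROPOSITION 6.** *With probability at least $1-n^{-10}$, there is no negative knot in $K_\delta$, and $|I(R)|\lesssim a^2L^4$ for all rectangles $R\subset K_\delta$.*

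In the plane, (3.4) just fails to control $b$ at a point. The following deterministic statement closes this gap. Its hypothesis is the two-point form of cyclical monotonicity from optimal transport [see Villani (2009)].

**PROPOSITION 7.** *Let $\rho_0>0$ and $\beta\in H^1_{\rm loc}(\mathbf R^2)$ with $\int|\nabla\beta|^2<\infty$. Suppose that $\mu=\rho_0\,dy+D\beta$ is a nonnegative measure and that the oriented integrals satisfy*

$$\int_{z_1}^{z_1'}\!\int_{z_2}^{z_2'}\beta\le0\qquad\text{for all } z,z'\in\operatorname{supp}\mu. \tag{3.5}$$

*Then $\beta=0$.*

## 4. Proofs

We use Gaussian concentration in the following form [see Bogachev (1998)]. Suppose that a functional $Z$ changes by at most $c\|h\|$ whenever $h\in L_2$ is added to $\xi$. Then

$$Z-EZ\ \text{ is subgaussian with parameter }\ \sigma cn^{-1/2}=\sigma c\,a^{3/2}. \tag{4.1}$$

By Proposition 1(ii), this applies to Lipschitz functionals of $f$. We write $f^\circ=f-b$. Since $\delta$ is arbitrary, bounds already proved will be used on slightly larger squares without comment.

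**PROOF OF PROPOSITION 4.** For $\theta\in\{1/2,1\}$, let $\Lambda_\theta$ be the maximum of $\langle\xi,g\rangle-\|g\|^2/2-\theta J(g)$ over $g=\Pi g$. Since $J(0)=0$, strong concavity shows that the maximizer has $\|g\|^2\le2\Lambda_\theta$. Hence $\Lambda_\theta^{1/2}$ is Lipschitz in $\xi$. In case C we have $V(f)\le2$, and (2.1) with $N=1/a$ completes the proof.

In cases A and B,
$$J(g)\ge-C\bar\lambda(\varepsilon+\|g\|/\varepsilon)\qquad\text{for } 0<\varepsilon<1/2.$$
For A, integrate $D(m_0+g)$ against a product of two trapezoids with margins $\varepsilon$. For B, average the inequality $\mathrm{HK}(m)\ge m(y)-m(x)$ over squares of side $\varepsilon$ at the lower left and upper right corners. The choice $\varepsilon=\bar\lambda^{1/3}$ gives $J(g)\ge-C(a^2+a\|g\|)$.

Also $V(g)\lesssim1+\|g\|+J(g)_+/\bar\lambda$ when $g=\Pi g$. In (2.1) with $N=1/a$ we have $U'=o_P(\bar\lambda)$. Therefore $\Lambda_{1/2}=O_P(a^2L)$, and (4.1) extends this bound to all moments. Finally, $\Lambda+J(f)/2\le\Lambda_{1/2}$ gives $\Lambda\lesssim\Lambda_{1/2}+a^2$ and $J(f)\le2\Lambda_{1/2}$. □

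**PROOF OF PROPOSITION 5.** Take $j=1$. Let $\tau_t$ be the flow of a smooth vector field with compact support in $(0,1)$ that equals $1$ on $[\delta/2,1-\delta/2]$. Put

$$q_t=(\tau_t')^{1/2},\qquad R_tg(x)=g(\tau_t(x_1),x_2),\qquad O_tg=q_tR_tg .$$

The group $R_t$ preserves $\mathrm{TV}_2$, $\mathrm{HK}$ and the constraint in C. The group $O_t$ is unitary. Thus $\xi'=O_t\xi$ is again white noise of the same level. Let $f'$ be the error computed from $\xi'$.

Apply (2.2) to $f$ with $g=R_{-t}(m_0+f')-m_0$, and to $f'$ with $g=R_t(m_0+f)-m_0$. The penalties cancel in the sum, so

$$\langle\Pi\xi-f,\ R_{-t}f'-f+R_{-t}m_0-m_0\rangle+\langle\Pi\xi'-f',\ R_tf-f'+R_tm_0-m_0\rangle\le0 .$$

The terms quadratic in $(f,f')$ add up to

$$\|f'-O_tf\|^2-\langle(q_t+q_t^{-1}-2)O_tf,f'\rangle .$$

For the other terms, use that $(\xi',f')$ has the distribution of $(\xi,f)$. With $G_t=O_{-t}\Pi R_t$ and $h=R_tm_0+R_{-t}m_0-2m_0$, we obtain

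$$E\|f'-O_tf\|^2\le E\langle(q_t+q_t^{-1}-2)O_tf,f'\rangle-E\langle\xi,(G_t+G_{-t}-2G_0)f\rangle-E\langle r,h\rangle. \tag{4.2}$$

We show that each term on the right is $O(t^2a^2L)$. For the first term this follows from $q_t+q_t^{-1}-2=O(t^2)$.

In cases B and C, $G_tf=q_{-t}f$. In case A,

$$G_tf(x)=q_{-t}(x_1)\Big[f(x)-\int_0^1q_{-t}(y)^2f(y,x_2)\,dy\Big].$$

The coefficients are smooth in $t$ and in the space variables. Hence $g=(G_t+G_{-t}-2G_0)f$ satisfies $\|g\|\lesssim t^2\|f\|$ and $V(g)\lesssim t^2V(f)$. Now (2.1) and Proposition 4 bound the second term.

The function $h$ vanishes for $x_1$ near $0$ and $1$, and $Dh$ and $\partial_1h$ are uniformly $O(t^2)$. In case C it also vanishes for $x_2=0$. By (3.1), there is therefore a constant $c>0$ with $J(\pm ch/t^2)=0$. Then (2.2) gives
$$c|\langle r,h\rangle|/t^2\le\langle r,f\rangle-J(f)\le\Lambda,$$
which bounds the third term.

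On the strip in (3.3), $O_t$ is translation by $te_1$. This proves (3.3). Jensen's inequality then bounds the difference quotients of $b$ and gives (3.4). □

**PROOF OF PROPOSITION 6.** By (4.1) and chaining, with probability at least $1-n^{-10}$ all rectangles satisfy

$$|\langle f^\circ,1_R\rangle|+|\langle\Pi\xi,1_R\rangle|\lesssim\big(L(|R|+n^{-1})/n\big)^{1/2}. \tag{4.3}$$

We work on this event.

The trace of an $H^1$ function on a line has $L_p$ norm at most $C\sqrt p$ times its $H^1$ norm. Take $p=L$ and use (3.4). It follows that the mean of $b$ over a rectangle in $K_\delta$ of area at least $1/n$ is $O(aL)$. For smaller rectangles we use $|\int_Rb|\le\|b\|\,|R|^{1/2}$.

Put $s_0=C_1aL$ with $C_1\ge1$. For $R\subset K_\delta$ with $|R|\le4s_0$, these bounds give

$$|\langle f,1_R\rangle|+|I(R)|\le C_2s_0aL,$$

where $C_2$ does not depend on $C_1$. Let $|R|=s_0$, and let $\psi$ be the product of the tents of height $1$ on its sides. Then

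$$\int\psi\,d\hat\mu=\int\psi\rho+\langle D\psi,f\rangle\ge s_0\min\rho/4-16C_2aL .$$

For large $C_1$, every such rectangle therefore contains a positive knot.

Let $M(s)$ be the supremum of $|I(R)|$ over $R\subset K_\delta$ with $|R|\le s$. Given $R$ of area $s\ge4s_0$, place a similar rectangle of area $s_0$ in each corner. Knots in two opposite corner rectangles span a rectangle $R'\subset R$. The set $R\setminus R'$ consists of four rectangles of area at most $(ss_0)^{1/2}$. Proposition 1(iv), applied to both diagonals, gives

$$M(s)\le4M\big((ss_0)^{1/2}\big).$$

After $\log_2L+O(1)$ iterations we find $M(1)\lesssim L^2M(4s_0)\lesssim a^2L^4$.

It remains to exclude negative knots in cases A and B. For $x\in K_\delta$, choose positive knots $z,z'\in K_\delta$ with $|z_1-x_1|\lesssim s_0$ and $|z_2'-x_2|\lesssim s_0$. The difference $u(x_1,z_2)-u(z)$ is, up to sign, the value of $I$ on a vertical strip of width $O(s_0)$. By (3.4), $\int_0^1b(y_1,y_2)^2dy_2\lesssim a^2L$ for almost all $y_1\in[\delta,1-\delta]$. Together with (4.3), this gives $u(x_1,z_2)\ge\bar\lambda-Ca^2L^2$. The same bound holds for $u(z_1',x_2)$. Hence

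$$u(x)\ge u(x_1,z_2)+u(z_1',x_2)-u(z_1',z_2)-M(1)\ge\bar\lambda-Ca^2L^4>0 .$$

By Proposition 1(iii), $x$ is not a negative knot. □

We record two consequences. Since $EI(R)=-\int_Rb$,

$$\Big|\int_Rb\Big|\lesssim a^2L^4\qquad\text{for } R\subset K_\delta. \tag{4.4}$$

Next, let $R\subset K_\delta$ be closed, with width $w$, height $h$ and area at least $1/n$. Let $\psi$ be a product of trapezoids that equals $1$ on $R$ and vanishes outside its dilation by $1+\delta$. On the event of Proposition 6,

$$|\hat\mu|(R)\le\int\psi\rho-\langle\partial_2\psi,\partial_1b\rangle+\langle D\psi,f^\circ\rangle .$$

The complementary event is negligible by Proposition 4. Thus

$$E|\hat\mu|(R)\lesssim|R|+a\sqrt{Lw/h},\qquad \big\||\hat\mu|(R)\big\|_4\lesssim|R|+a\sqrt{Lw/h}+(n|R|)^{-1/2}. \tag{4.5}$$

**PROOF OF PROPOSITION 7.** Test $\mu$ against a product of tents on a square of side $s$. The result is at least $\rho_0s^2/4-C\|\nabla\beta\|_{L_2}$. Hence, for some $s_1$, every square of side $s_1$ meets $\operatorname{supp}\mu$.

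Let $Q$ be a square of side $3s_1$, and choose support points in its four corner squares. By (3.5), there are two rectangles in $Q$, both containing the middle square, over which the means of $\beta$ are nonpositive and nonnegative, respectively. Poincaré's inequality now gives $\int_Q\beta^2\lesssim s_1^2\int_Q|\nabla\beta|^2$. Summing over a tiling shows that $\beta\in L_2(\mathbf R^2)$.

Choose a smooth $\chi\ge0$ supported in $(-1,1)$ with $\chi(0)=\int\chi=1$. Put $\psi(y)=\chi(y_1/s)\chi(y_2/s)$. Let $\nu=\psi\mu$ have mass $m$ and marginals $\nu_1,\nu_2$. The distribution function $g$ of $\nu-\nu_1\otimes\nu_2/m$ vanishes outside $Q_s=[-s,s]^2$. Integrating (3.5) against $\nu\otimes\nu$ gives

$$\int\beta g\le0 .$$

It suffices to show that $g\to\beta$ in $L_2$ as $s\to\infty$.

Let $\mathcal I_j$ denote integration from $-\infty$ in $y_j$. The distribution function of $\psi D\beta$ is

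$$\epsilon=\psi\beta-\mathcal I_1(\beta\partial_1\psi)-\mathcal I_2(\beta\partial_2\psi)+\mathcal I_1\mathcal I_2(\beta D\psi).$$

Put $H_j=\int_{-\infty}^{y_j/s}\chi$ and $\epsilon_0=\epsilon(\infty,\infty)$. Put also $\epsilon_1=\epsilon(y_1,\infty)-\epsilon_0H_1$ and $\epsilon_2=\epsilon(\infty,y_2)-\epsilon_0H_2$. Then $m=\rho_0s^2+\epsilon_0$ and

$$g=\epsilon-\epsilon_0H_1H_2-\epsilon_1H_2-\epsilon_2H_1-\epsilon_1\epsilon_2/m .$$

Consider the linear maps that take $\beta$ to $\epsilon-\psi\beta$, $\epsilon_0$, $\epsilon_1$ and $\epsilon_2$. By scaling, their norms from $L_2(\mathbf R^2)$ to $L_2(Q_s)$ do not depend on $s$. For bounded $\beta$ with compact support, the images have norm $O(s^{-1/2})$. By density, the images tend to zero for every $\beta\in L_2$.

The last term of $g$ has norm $\|\epsilon_1\|_{L_2(Q_s)}\|\epsilon_2\|_{L_2(Q_s)}/(2sm)$, which also tends to zero. Since $\psi\beta\to\beta$, we conclude that $\int\beta^2\le0$. □

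**PROOF OF THEOREM 2.** Let $P_k$ average in the first coordinate with the triangular density on $[-2^k\sqrt a,2^k\sqrt a]$. Let $P_k'$ do the same in the second coordinate, and put $Q_k'=P_k'-P_{k+1}'$.

Put $d_n=\lceil(\log L)^2\rceil$ and $k_0=10d_n$. Let $k_1\asymp L$ be the largest integer with $2^{k_1}\sqrt a\le\delta/4$. Define

$$X_k=a^{-1}(1-P_0)Q_k'f^\circ,\qquad X_{k,d}=a^{-1}(P_{-k-d}-P_{-k+d})Q_k'f^\circ,\qquad S=\sum_{k_0\le k<k_1}X_k .$$

Define $X_k'$, $X_{k,d}'$ and $S'$ by interchanging the coordinates. These centered random functions are evaluated at $x$ unless another point is shown.

We prove four claims, uniformly in $x$. They also hold with the coordinates interchanged. First,

$$\big\|\hat m(x)-m_0(x)-a(S+S')\big\|_2=o(a\sqrt L), \tag{4.6}$$

and the same is true with $f(x)$ in place of $\hat m(x)-m_0(x)$. Second, for $k_0\le k<k_1$ and $1\le d\le d_n$,

$$\|X_k\|_4+\|X_{k,d}\|_4\lesssim1,\qquad \|X_k-X_{k,d}\|_2\lesssim2^{-d/3}. \tag{4.7}$$

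For the third claim, all indices lie in $[k_0,k_1)$. Let $Z$ be a function of at most $p$ variables $X_{l,d}$ with $l\ge k$. Let $Z'$ be a function of at most $p$ variables taken from the $X_{l,d}$ with $l\le k-5d$ and from all the $X_{l,d}'$. If both functions are $1$-Lipschitz in each argument, then

$$|\mathrm{Cov}(Z,Z')|\lesssim p^22^{-d/2}. \tag{4.8}$$

Finally,

$$\mathrm{Var}\,S\gtrsim L. \tag{4.9}$$

These claims imply the theorem as follows. By (4.7) and (4.8),

$$|\mathrm{Cov}(X_k,X_l)|\lesssim2^{-|k-l|/15}+2^{-d_n/3},\qquad|\mathrm{Cov}(X_k,X_l')|\lesssim2^{-d_n/3}. \tag{4.10}$$

Here $2^{-d_n/3}$ tends to zero faster than any power of $1/L$. A sum of $p$ of these variables therefore has variance $O(p)$. With (4.6) and (4.9), this gives the statement on the bias and

$$s_n(x)^2=a^2\big(\mathrm{Var}\,S+\mathrm{Var}\,S'+o(L)\big)\asymp a^2L. \tag{4.11}$$

For normality we use the blocking method of Bernstein (1927). Replace $X_k$ by $X_{k,d_n}$ and $X'_k$ by $X'_{k,d_n}$. Split each sum into blocks of length $\lfloor L^{1/4}\rfloor$, separated by gaps of length $5d_n$. The omitted terms have variance $o(L)$.

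Apply (4.8) to complex exponentials of the block sums. Remove the blocks of $S$ one at a time, starting with the last, and then do the same for $S'$. The characteristic function of $(S+S')/\sqrt L$ then differs by $o(1)$ from the product of the characteristic functions of the normalized blocks. The block variances add up to $\mathrm{Var}\,S+\mathrm{Var}\,S'+o(L)$, and the fourth moments add up to $O(L^{7/4})$. Lyapunov's theorem applies. It remains to prove the four claims.

**PROOF OF (4.7).** For $0\le d\le\min(k,d_n)$,

$$X_k-X_{k,d}=a^{-1}(1-P_{-k-d})Q_k'f^\circ+a^{-1}(P_{-k+d}-P_0)Q_k'f^\circ. \tag{4.12}$$

The second term is subgaussian with parameter $O(2^{-d/2})$.

The first term is an average of mixed differences inside a rectangle $R$ with sides of orders $2^{-k-d}\sqrt a$ and $2^k\sqrt a$. It is therefore bounded by $C(|\hat\mu|(R)+E|\hat\mu|(R)+|R|)/a$. By (4.5), its $L_1$ norm is $O(2^{-d}+2^{-k}\sqrt L)$. Applying (4.5) to the larger rectangle with $d=0$ shows that its $L_4$ norm is $O(1+2^{-k}\sqrt L)$.

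Since $X_{k,0}=0$, we obtain

$$\|X_k\|_4\lesssim1+2^{-k}\sqrt L\qquad(0\le k<k_1). \tag{4.13}$$

The inequality $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ completes the proof of (4.7).

**PROOF OF (4.6).** We first show that, uniformly on $K_\delta$,

$$b(x)=o(a\sqrt L),\qquad \big\||\hat\mu|(R)\big\|_4=o(a\sqrt L)\quad\text{if }\operatorname{diam}R=O(\sqrt a). \tag{4.14}$$

Take any sequence $x_n\in K_\delta$. Put $\ell^2=a\sqrt L$ and $b_n(y)=\ell^{-2}b(x_n+\ell y)$. By (3.4), the Dirichlet integrals of $b_n$ are bounded on domains that exhaust the plane. Along a subsequence, $\rho(x_n)\to\rho_0>0$ and $b_n-c_n\to\beta$ weakly in $H^1_{\rm loc}$, for suitable constants $c_n$. Moreover $\nabla\beta\in L_2$.

In the variable $y$, the integrals of $\ell^{-2}f^\circ$ and $\ell^{-2}\Pi\xi$ against a function $\varphi$ are subgaussian with parameter $O(L^{-3/4}\|\varphi\|_{L_2})$. This has two consequences.

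First, the rescaled measure $\ell^{-2}\hat\mu$ converges on smooth test functions, in $L_4(P)$, to $\mu=\rho_0\,dy+D\beta$. Proposition 6 gives $\mu\ge0$. With probability tending to one, any fixed neighborhood of a point of $\operatorname{supp}\mu$ contains a positive knot.

Second, by chaining, $\ell^{-4}I(x_n+\ell R)+\int_Rb_n\to0$ in probability, uniformly over rectangles in a bounded set.

Let $z,z'\in\operatorname{supp}\mu$. By Proposition 1(iv), there are points tending to $z$ and $z'$ between which the oriented integral of $b_n$ is at most $o(1)$. The first paragraph of the proof of Proposition 7 shows that rectangles of both orientations occur. Hence $c_n$ is bounded, and we may assume $c_n\to c$. Then $\beta+c$ satisfies (3.5), so it vanishes. Thus $b_n\to0$ weakly in $H^1_{\rm loc}$, and $\mu=\rho_0\,dy$.

For the square $R_\varepsilon$ with center $x_n$ and side $\varepsilon\ell$, it follows that $\||\hat\mu|(R_\varepsilon)\|_4\le(C\varepsilon^2+o(1))\ell^2$. Up to an error $E|Df|(R_\varepsilon)$, the value $b(x_n)$ is the sum of the means of $b$ over the two midlines of $R_\varepsilon$, minus its mean over $R_\varepsilon$. These three means are $o(\ell^2)$, because they are continuous linear functionals of $b_n\in H^1$. Letting $\varepsilon\to0$ proves (4.14).

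Now use the identity

$$f^\circ=(1-P_0)(1-P_0')f^\circ+P_0P_0'f^\circ+(1-P_0)P_0'f^\circ+(1-P_0')P_0f^\circ .$$

In $L_2(P)$, the first term is $o(a\sqrt L)$ by (4.14), and the second is $O(a)$ by (4.1). The fourth is treated like the third, which equals

$$aS+a\sum_{0\le k<k_0}X_k+(1-P_0)P'_{k_1}f^\circ .$$

For fixed $k$, (4.12) and (4.14) give $\|X_k\|_2=o(\sqrt L)$. Together with (4.13), this yields $\sum_{k<k_0}\|X_k\|_2=o(\sqrt L)$.

For the last term, put $T(t)=P'_{k_1}f^\circ(t,x_2)$ and $v(t)=\|T(t)\|_2$. Let $\Gamma$ project onto step functions with $\lceil1/a\rceil$ equal steps. Summation by parts gives

$$\int_0^1T^2\le\int_0^1(\Gamma T)^2+\mathrm{TV}(T)\,\sup_y\Big|\int_0^y(T-\Gamma T)\Big| .$$

The first term on the right has mean $O(a^2)$. The integrals under the supremum are subgaussian with parameter $O(a^2)$. Chaining and Proposition 4 therefore give $\int v^2\lesssim a^2\sqrt L$.

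By (3.3), $\int(v')^2\lesssim a^2L$ on interior intervals. Hence $v^2\lesssim a^2L^{3/4}$ almost everywhere on such intervals. Right continuity and Fatou's lemma extend this to every point. This proves (4.6) for $f$.

In case A we must add the mean and the main effects. The mean has error $O(n^{-1/2})$. The function $\hat\theta=\bar{\hat m}+\hat m_1$ is the univariate total variation estimate of $\theta_0=\int m_0\,dx_2$ from $Y_1(t)=Y([0,t]\times[0,1])$. We use a level set argument, as in Chatterjee (2026).

Put $\kappa=\lambda_1/(2n)\asymp a^2$. As in Proposition 1, $\int_t^1(dY_1-\hat\theta)$ is bounded by $\kappa$ in absolute value. It equals $\kappa$ at points of increase of $\hat\theta$ and $-\kappa$ at points of decrease. Let $\Delta$ be the largest interval in $[x_1-a,x_1+a]$ that contains $x_1$ and on which $\hat\theta\ge\hat\theta(x_1)$. Then either $|\Delta|\ge a$, or $\int_\Delta(dY_1-\hat\theta)=2\kappa$. In both cases,

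$$\hat\theta(x_1)-\theta_0(x_1)\le Ca+\sup_{\Delta\ni x_1}\frac{\langle\xi,1_{\Delta\times[0,1]}\rangle-2\kappa}{|\Delta|}.$$

Split $\Delta$ at $x_1$. The line crossing formula for Brownian motion bounds the supremum by the larger of two exponential variables with mean $\sigma^2/(2n\kappa)\asymp a$. The lower bound is symmetric. The main effects thus contribute $O(a)$ in $L_2(P)$.

**PROOF OF (4.8).** The variable $X_{l,d}$ is the scalar product of $f^\circ$ with a kernel of norm $O(2^{d/2}a^{-3/2})$, and so is $X'_{l,d}$. By (3.3), the family of these variables at $x+te_1$ can be coupled with a copy of the family at $x$ so that each difference has $L_2(P)$ norm

$$O\big(2^{d/2}\,|t|\sqrt{L/a}\big). \tag{4.15}$$

Take $t_i=i\,2^{-k+d+1}\sqrt a$ for $0\le i<4^d$. Let $Z_i$ and $Z_i'$ be $Z$ and $Z'$ evaluated at $x+t_ie_1$. Since $k\ge10d_n$, (4.15) gives

$$\mathrm{Cov}(Z,Z')=\mathrm{Cov}(Z_i,Z_i')+O(p^22^{-d}).$$

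The kernels entering $Z'$ have horizontal scales at least $2^{-k+4d}\sqrt a$, while $t_i\le2^{-k+3d+1}\sqrt a$. By (4.1), $\|Z_i'-Z'\|_2\lesssim p2^{-d/2}$. Hence

$$\mathrm{Cov}(Z,Z')=\mathrm{Cov}\Big(4^{-d}\sum_iZ_i,\ Z'\Big)+O(p^22^{-d/2}).$$

The kernels entering different $Z_i$ have disjoint supports. By the Cauchy–Schwarz inequality, the average of the $Z_i$ is Lipschitz in $f$ with constant $O(p2^{-d}2^{d/2}a^{-3/2})$. Its standard deviation is therefore $O(p2^{-d/2})$. That of $Z'$ is $O(p)$ by (4.7). This proves (4.8).

The same kernel estimate, with $d=d_n$, and (4.7) also give

$$\sup_{|t|\le\eta}\|S'(x+te_1)-S'(x)\|_2\to0. \tag{4.16}$$

**PROOF OF (4.9).** Consider a dyadic subinterval of $[x_1-\eta,x_1+\eta]$ with center $t_0$ and length $w\in[aL,\sqrt a\,L^{-4}]$. Let $\omega(y)=\operatorname{sign}(y)1\{|y|\le1/2\}$. We show that

$$E\Big(\int\omega(y)f(t_0+wy,x_2)\,dy\Big)^2\gtrsim a^2. \tag{4.17}$$

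The number of admissible lengths is of order $L$. Bessel's inequality for the Haar system, with (4.6) and (4.16), then shows that the mean of $\mathrm{Var}\,S(x+te_1)$ over $|t|\le\eta$ is at least $cL$.

Moreover, (4.7) and (4.15) with $2^d\asymp\sqrt L$ show that these translations change each $\mathrm{Cov}(X_k,X_l)$ by $O(L^{-1/6})$. In view of (4.10),

$$\sup_{|t|\le\eta}|\mathrm{Var}\,S(x+te_1)-\mathrm{Var}\,S(x)|=o(L). \tag{4.18}$$

So (4.17) implies (4.9).

To prove (4.17), we show that the estimate follows a suitable local change of the data. Take a large constant $B$ and put $h=Ba/w$. Introduce coordinates $y$ through $(t_0+wy_1,x_2+hy_2)$, and divide $f$, $r$ and $\hat\mu$ by $Ba$. We keep the same letters for the rescaled objects. The noise level is now $\sigma B^{-3/2}$. Limits below are in probability, as first $n\to\infty$ and then $B\to\infty$. They are uniform in $x$ and in the interval.

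Let $R$ be a rectangle in the original coordinates whose image lies in $[-3,3]^2$. Compare it with its horizontal dilation by $L^5$. By (4.4) and (3.4),

$$\Big|\int_Rb\Big|\lesssim a^2/L+wa\sqrt L\,(L^5Ba)^{1/2}=o(a^2).$$

By chaining, the rescaled integrals of $f$ and of $r$ over rectangles in $[-3,3]^2$ therefore tend to zero uniformly. By Proposition 6, the rescaled $\hat\mu$ is nonnegative there with probability tending to one. It follows that it approaches $\rho(x)\,dy$ weakly on $(-3,3)^2$.

Put $c=\min\rho/2$. Draw $z$ and $z'$ independently from the normalized restrictions of $\hat\mu$ to $[-1,0]\times[1,2]$ and $[1,2]\times[-2,-1]$. Let $g(y)$ be $c$ times the conditional probability that $y$ lies in the rectangle spanned by $z$ and $z'$. Define the nonrandom function $g_0$ in the same way from uniform points. Then $\|g-g_0\|\to0$ and $\langle r,g\rangle\to0$.

With probability tending to one, both boxes have mass at least $c$. Adding $Dg$ then only moves positive mass of $\hat\mu$, so $J(f+g)=J(f)$.

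Let $f_1$ be the value of $f$ when $g_0$ is added to the noise. Apply (2.2) to $f_1$ with competitor $f+g$, and to $f$ with competitor $f_1$. The sum is

$$\langle f_1-f-\Pi g_0,\ f_1-f-g\rangle\le-\langle r,g\rangle .$$

Since $\|g_0-\Pi g_0\|\lesssim(w+h)^{1/2}\to0$, we obtain $\|f_1-f-g_0\|\to0$.

For fixed $B$, the likelihood ratio of the shifted noise has second moment $\exp(B^3\|g_0\|^2/\sigma^2)$, which does not depend on $n$. Hence the shifted estimate also has no negative knots in this region, with probability tending to one.

On $(-1,1)^2$ we have $g_0(y)=c\min(1+y_1,1)$, so $Dg_0=0$ there. The mixed derivative of the shifted estimate thus approaches $\rho(x)\,dy$ on this square. Consequently $\int\omega(y_1)f_1(y_1,0)\,dy_1$ differs from the mean of $\int\omega(y_1)f_1(y_1,y_2)\,dy_1$ over $|y_2|\le\varepsilon$ by $O(\varepsilon)+o_P(1)$. Letting $\varepsilon\to0$ gives

$$\int\omega(y_1)f_1(y_1,0)\,dy_1\to\int\omega(y_1)g_0(y_1,0)\,dy_1=c/8 .$$

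Fix $B$ so that, for all large $n$, the left side exceeds $c/16$ with probability at least $1/2$. By the Cauchy–Schwarz inequality, the same event for $f$ has probability at least $\frac14\exp(-B^3\|g_0\|^2/\sigma^2)$. Returning to the original scale gives (4.17). □

**PROOF OF THEOREM 3.** Let $\|\cdot\|_\eta$ be the root mean square on the segment $\{x+te_1:|t|\le\eta\}$. On this segment, $m_0$ is within $O(\eta^2)=o(a)$ of a linear function. By (4.6) and (4.16), $\hat m-aS$ is within $o_P(a\sqrt L)$ of a random linear function in $\|\cdot\|_\eta$.

We have $S=a^{-1}(1-P_0)(P'_{k_0}-P'_{k_1})f^\circ$. As a map from $L_2$ into the space with norm $\|\cdot\|_\eta$, this is Lipschitz in $f$ with constant $O(a^{-1}(\eta2^{k_0}\sqrt a)^{-1/2})$. By (4.1), $\|S\|_\eta$ has variance $O(L2^{-k_0})=o(1)$. The same bound holds for the two coefficients of $S$ in an orthonormal basis of the linear functions, and these coefficients have mean zero.

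Using (4.18), the first summand of $\hat s(x)^2$ therefore equals

$$a^2\big(E\|S\|_\eta^2+o_P(L)\big)=a^2\big(\mathrm{Var}\,S(x)+o_P(L)\big).$$

By symmetry, the second summand equals $a^2(\mathrm{Var}\,S'(x)+o_P(L))$. Now apply (4.11) and Theorem 2. □

## References

Benkeser, D. and van der Laan, M. (2016). The highly adaptive lasso estimator. In *IEEE International Conference on Data Science and Advanced Analytics* 689–696.

Bernstein, S. (1927). Sur l'extension du théorème limite du calcul des probabilités aux sommes de quantités dépendantes. *Math. Ann.* **97** 1–59.

Bogachev, V. I. (1998). *Gaussian Measures*. Amer. Math. Soc., Providence, RI.

Chatterjee, S. (2026). Minmax trend filtering: generalizations of total variation denoising via a local minmax/maxmin formula. *Ann. Statist.* To appear. arXiv:2410.03041.

Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* **1** 290–330.

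Fang, B., Guntuboyina, A. and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Ann. Statist.* **49** 769–792.

Ghoshal, D., Goswami, S. and Chatterjee, S. (2026). Limit distribution theory for univariate total variation denoising. arXiv:2612.47023.

Groeneboom, P. (2013). The bivariate current status model. *Electron. J. Stat.* **7** 1783–1805.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.* **25** 387–413.

Nirenberg, L. (1955). Remarks on strongly elliptic partial differential equations. *Comm. Pure Appl. Math.* **8** 649–675.

Rodriguez, V., Diaz-Ordaz, K., Lehmann, B. and van der Laan, M. J. (2026). Targeted highly adaptive lasso minimum loss estimation of target functions. arXiv:2607.03824.

van der Laan, M. (2023). Higher order spline highly adaptive lasso estimators of functional parameters: pointwise asymptotic normality and uniform convergence rates. arXiv:2301.13354.

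Villani, C. (2009). *Optimal Transport: Old and New*. Springer, Berlin.

Wright, F. T. (1981). The asymptotic behavior of monotone regression estimates. *Ann. Statist.* **9** 443–448.
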